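# THE EXACT PRICE OF ISOTONICITY IN MODAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the modes of distributions $P_t$ are isotonic on a finite partially ordered set $T$. We determine how much zero-one risk may have to be sacrificed to make an estimator isotonic. If the response has $N$ ordered levels, every estimator has a randomized isotonic version whose risk is at most $c_N$ times as large in every model. The constant is explicit; for even $N\ge4$,
$$c_N=1+\frac{1}{2\,(2-2^{2/N})^{-N/2}-2}.$$
It cannot be lowered, even over linear orders, and it increases to $3/2$. On $k$ linearly ordered points, with enough levels, the estimator of Sager and Thisted can have nearly $k$ times the risk of the sample modes. For a continuous response, with unit loss for an error exceeding $h>0$, the exact factor over all finite partial orders is $2$.

*Key words and phrases.* Isotonic regression, mode, zero-one loss, error reduction, stochastic order, Ramsey's theorem.

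## 1. Introduction.

An estimator of an isotonic function is customarily required to be isotonic itself. We study the cost of this requirement when the function is a mode.

Let $T$ be a set of $k$ points with a partial order $\ll$ and weights $w_t>0$. A *model* is a family $\{P_t;\,t\in T\}$ whose modes $M(t)$ are unique and isotonic. Independent samples of sizes $n_t$ are drawn from the $P_t$. Estimators may be randomized. The loss and risk are
$$\ell(f,g)=\sum_t w_t\,I\{f(t)\ne g(t)\},\qquad R(\delta)=E\,\ell(\delta,M).$$
We write $m$ for the vector of sample modes, with ties broken uniformly at random.

Define the *price of isotonicity* as the least $c$ with the following property. For every $T$, all weights and every function $y$ on $T$, there is a random isotonic function $y^*$ such that
$$E\,\ell(y^*,g)\le c\,\ell(y,g)\quad\text{for all isotonic } g. \tag{1}$$
Applying (1) to the value of an estimator $\delta$ yields an isotonic estimator $\delta^*$ with $R(\delta^*)\le cR(\delta)$ in every model. The same definition applies to other losses.

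EXAMPLES. (i) For $L_p$ loss, $p\ge1$, the price is 1, since least squares isotonization never increases the error (Barlow et al., 1972). Robertson and Wright (1974) prove a norm reducing property for Cauchy mean value functions. Chernozhukov, Fernández-Val and Galichon (2009) obtain error reduction by rearrangement, using submodularity of the loss. Zero-one loss on three or more levels is not submodular.

(ii) For zero-one loss, one may take $y^*$ to be an isotonic function nearest to $y$, as in the relabeling of ordinal data (e.g., Pijls and Potharst, 2014). The triangle inequality gives $c\le2$. The price exceeds 1 on three or more levels, because stochastically ordered distributions need not have ordered modes (see Kotłowski and Słowiński, 2013).

(iii) For linearly ordered $T$, Sager and Thisted (1982) estimate $M$ by the isotonic path $\hat M$ with the largest product of sample frequencies. By their Proposition 1(e), $\hat M$ is no farther from $M$ than $m$ is, in a metric $d$ built from those same frequencies. This leaves open whether error reduction holds for zero-one loss, or for the population version $D$ of their metric.

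Section 2 finds the price for every finite number of levels, and Section 3 computes $y^*$ for linear orders. Section 4 treats integer responses, for which the price is $3/2$, and gives lower bounds against the sample modes themselves. Section 5 treats continuous responses. Section 6 shows that $\hat M$ can lose the largest conceivable factor, and that under $D$ no isotonic estimator has a finite factor, even with two points and two levels.

We know of no earlier determination of these prices, but the limiting value has a precedent. The points at which $y$ must be altered form a vertex cover of its graph of order violations. Derakhshan, Durvasula and Haghtalab (2023) improve a factor 2 to $3/2+\varepsilon$ in a related problem of committing to part of a random vertex cover. Our main concerns are the exact constant for $N$ levels and the lower bound in the continuous case.

## 2. $T$ finite, $P_t$ on $N$ levels.

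In this section all functions take values in $\{1,\dots,N\}$, $N\ge2$. For $a>0$ and $0<x\le1$, put
$$Q_a(x)=(2-x^{-1/a})^{-a}\ \text{ if }x>2^{-a},\qquad Q_a(x)=\infty\ \text{ otherwise}.$$
With $A=\lfloor N/2\rfloor$ and $B=N-A$, define
$$\rho_N=\min_{0<x<1}\{Q_A(1-x)+Q_B(x)\},\qquad c_N=1+\frac1{\rho_N-2}. \tag{2}$$
Thus $\rho_2=\infty$. For $N\ge3$ the minimum is finite and attained. It exceeds 4 because $Q_a(x)>1/x$ for $x<1$, so $c_N<3/2$.

**THEOREM 1.** *The price of isotonicity on $N$ levels is $c_N$. More precisely:*

(a) *Inequality* (1) *can be achieved with $c=c_N$ for every finite partially ordered $T$, all weights and every $y$.*

(b) *For each $c<c_N$ there is a linearly ordered $T$, with unit weights, having the following property. Whatever the sample sizes, there is a prior on finitely many models under which every isotonic estimator has Bayes risk more than $c$ times the unrestricted Bayes risk.*

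| $N$ | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $c_N$ | 1 | 1.156 | $(6+2\sqrt2)/7\approx1.261$ | 1.404 | 3/2 |

Part (a) rests on a randomized substitute for the mode which respects stochastic order. We describe a distribution by its distribution function $0=F_0\le\dots\le F_N=1$, with masses $p_j=F_j-F_{j-1}$.

**PROPOSITION 1.** *There is a map $\Psi$ from distribution functions to distribution functions such that $F'\le F$ implies $\Psi(F')\le\Psi(F)$, and such that the masses $q_j$ of $\Psi(F)$ satisfy*
$$1-\sum_j q_jp_j\le c_N(1-p_i),\qquad i=1,\dots,N. \tag{3}$$

The choice $\Psi(F)=F$ would give the factor 2, as in Cover and Hart (1967). To reach $c_N$, we replace (3) by two local restrictions on the increments of $\Psi$. We show that they leave just enough room to climb from 0 to 1, and then that a solution can be selected monotonically in $F$.

**LEMMA 1.** (a) *If $0<x=x_0\le\dots\le x_a=1$ and all the numbers $2-x_i/x_{i-1}$ are positive, then their product is at most $1/Q_a(x)$.*

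(b) *For $1\le s\le N-1$ and $0<x<1$, we have $Q_s(1-x)+Q_{N-s}(x)\ge\rho_N$. For even $N$, the minimum in* (2) *occurs at $x=1/2$.*

PROOF. Put $u_i=x_i/x_{i-1}$. Two uses of the arithmetic-geometric mean inequality give
$$\prod(2-u_i)^{1/a}\le2-a^{-1}\sum u_i\le2-x^{-1/a},$$
which is (a).

For (b), write $\log Q_a(x)=a\,\varphi(a^{-1}\log(1/x))$, where $\varphi(z)=-\log(2-e^z)$ for $z<\log 2$ and $\varphi=\infty$ otherwise. Since $\varphi$ is convex and nondecreasing, $Q_a(x)$ is jointly convex in $(a,x)$. Hence $Q_a(1-x)+Q_{N-a}(x)$ is convex, and it is invariant under $(a,x)\mapsto(N-a,1-x)$. Its infimum over $x$ is therefore convex in $a$ and symmetric about $N/2$. Both assertions follow. ∎

Part (b) gives the formula in the abstract. By (a), with one ratio equal to 1 and the rest equal to each other, $Q_{a+1}\le Q_a$. So $c_N$ is nondecreasing, and expansion of the formula gives
$$c_N=\tfrac32-2(\log2)^2/N+O(N^{-2}).$$

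For $N=2$, Proposition 1 holds with $\Psi(F)$ the point mass at the smallest mode. Assume now that $N\ge3$, and write $c=c_N$ and $\kappa=c-1>0$.

DEFINITION. Let $0\le u\le v\le1$. A pair $0\le\psi\le\psi'\le1$ is *allowed across* $[u,v]$ if
$$(\psi'-\psi)\,u\le(c-\psi)(v-u), \tag{U}$$
$$(\psi'-\psi)(1-v)\le(\kappa+\psi')(v-u). \tag{L}$$

For fixed $\psi',u,v$, the allowed values of $\psi$ form a closed interval with right endpoint $\psi'$. An allowed pair stays allowed if $v$ is increased. If $u=v$, only $\psi=\psi'$ is allowed.

Set $H_N(F)=1$. Working backwards, let $H_{j-1}(F)$ be the least $\psi$ for which $(\psi,H_j(F))$ is allowed across $[F_{j-1},F_j]$. Then $H_j(F)$ depends only on $F_j,\dots,F_N$.

**LEMMA 2.** *$H_0(F)=0$ for every $F$.*

PROOF. Suppose that $H_0>0$. By minimality, (U) or (L) is an equality at each step $j$. Steps with $p_j=0$ change neither $F$ nor $H$, and we call them null. Any other step is a U-step or an L-step according to which equality holds.

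Put $\alpha_j=\kappa+H_j$ and $\beta_j=c-H_j$. Both are at least $\kappa$, and their sum is $1+2\kappa$.

At a U-step, the equality forces $F_{j-1}>0$ and
$$\beta_j=\beta_{j-1}\,(2-F_j/F_{j-1}). \tag{4}$$
Substituting $H_j-H_{j-1}=\beta_{j-1}p_j/F_{j-1}$ into (L) gives $\beta_{j-1}(1-F_j)\le\alpha_jF_{j-1}$. Hence
$$\beta_j(1-F_j)<\alpha_jF_j. \tag{5}$$
At an L-step, similarly, $F_j<1$ and
$$\alpha_{j-1}=\alpha_j\,\{2-(1-F_{j-1})/(1-F_j)\}. \tag{6}$$
Here (U) gives $\alpha_jF_{j-1}\le\beta_{j-1}(1-F_j)$. Hence
$$\alpha_{j-1}F_{j-1}<\beta_{j-1}(1-F_{j-1}). \tag{7}$$

The first non-null step cannot be a U-step, and the last cannot be an L-step. By (5) and (7), the next non-null step after a U-step cannot be an L-step. There is thus an index $s$, with $x=F_s\in(0,1)$, such that (6) holds for all $j\le s$ and (4) holds for all $j>s$. Null steps contribute factors equal to 1.

Lemma 1(a) now gives
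$$\kappa<\alpha_0\le\alpha_s/Q_s(1-x),\qquad \kappa=\beta_N\le\beta_s/Q_{N-s}(x).$$
By Lemma 1(b), $1+2\kappa=\alpha_s+\beta_s>\kappa\rho_N$. But (2) says that $\kappa\rho_N=1+2\kappa$. ∎

Define
$$\Psi_j(F)=\sup\{H_j(F');\ F'\le F\},$$
where $F'$ ranges over distribution functions. By Lemma 2, $\Psi(F)$ is a distribution function. It is monotone in $F$ by construction.

**LEMMA 3.** *The pair $(\Psi_{j-1}(F),\Psi_j(F))$ is allowed across $[F_{j-1},F_j]$.*

PROOF. Given $F'\le F$, let $F''_i=\min(F_i,F'_j)$ for $i<j$ and $F''_i=F'_i$ for $i\ge j$. Then $F''$ is a distribution function, $F''\le F$, and $H_j(F'')=H_j(F')$.

Consider the pair $(H_{j-1}(F''),H_j(F'))$. If $F'_j\le F_{j-1}$, then $F''_{j-1}=F''_j$ and the two entries are equal. Otherwise the pair is allowed across $[F_{j-1},F'_j]$. In either case it is allowed across $[F_{j-1},F_j]$.

Take a sequence of $F'$ along which $H_j(F')\to\Psi_j(F)$ and $H_{j-1}(F'')$ converges, say to $\psi$. Then $(\psi,\Psi_j(F))$ is allowed, and $\psi\le\Psi_{j-1}(F)\le\Psi_j(F)$. Since the allowed first entries form an interval, the lemma follows. ∎

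PROOF OF PROPOSITION 1. Only (3) remains. Put
$$S_i=\sum_{j>i}q_j(F_i-p_j)-\kappa(1-F_i),\qquad S'_i=\sum_{j<i}q_j(1-F_{i-1}-p_j)-\kappa F_{i-1}.$$
Then $S_N=S'_1=0$. Subtraction and Lemma 3 give
$$S_{j-1}-S_j=q_jF_{j-1}-(c-\Psi_{j-1})p_j\le0,$$
$$S'_{j+1}-S'_j=q_j(1-F_j)-(\kappa+\Psi_j)p_j\le0.$$
So all $S_i$ and $S'_i$ are nonpositive. As $p_i\le F_i$ and $p_i\le1-F_{i-1}$,
$$p_i-\sum_jq_jp_j=\sum_{j\ne i}q_j(p_i-p_j)\le\kappa(1-F_i)+\kappa F_{i-1}=\kappa(1-p_i).$$
This is (3). ∎

PROOF OF THEOREM 1(a). Let $G$ be any random isotonic function, and let $F^t$ be the distribution function of $G(t)$. Take $U$ uniform on $(0,1)$ and independent of $G$, and let $f(t)$ be the $U$-quantile of $\Psi(F^t)$. If $s\ll t$, then $F^s\ge F^t$, so $f$ is isotonic. By (3) with $i=y(t)$,
$$E\,\ell(f,G)\le c_N\,E\,\ell(y,G).$$
Thus, in the finite game between isotonic $f$ and isotonic $g$ with payoff $\ell(f,g)-c_N\ell(y,g)$, every mixed strategy for $g$ has a reply with nonpositive expected payoff. The minimax theorem supplies $y^*$. ∎

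The extremal example makes the ratios in Lemma 1(a) equal.

**LEMMA 4.** *Let $N\ge3$ and let $T=\{1,\dots,N\}$ have its usual order. There are weights, a function $y$ and a random isotonic $G$ such that $E\,\ell(y,G)=\rho_N-2$, while $E\,\ell(f,G)\ge\rho_N-1$ for every isotonic $f$.*

PROOF. Let $x$ attain the minimum in (2). Let $V$ have distribution function
$$F_j=1-(1-x)^{j/A}\quad(j\le A),\qquad F_j=x^{(N-j)/B}\quad(j\ge A).$$
For $t\le A$, put $y(t)=t+1$ and $G(t)=\min(V,t+1)$. For $t>A$, put $y(t)=t-1$ and $G(t)=\max(V,t-1)$. Then $G$ is isotonic.

Consider first the points $t=j+1$, $A\le j\le N-1$. Here $F_{j+1}=(1+r)F_j$, where $r=x^{-1/B}-1\in(0,1)$. Give these points the positive weights $\omega_j$ with partial sums
$$\Omega_j=\omega_A+\dots+\omega_j=\{(1-r)\,x\,(1-r^2)^{j-A}\}^{-1}.$$
They satisfy
$$(1-r)F_A\omega_A=1,\qquad(1-r)F_l\,\omega_l=r^2F_{l-1}\Omega_{l-1}\quad(l>A). \tag{8}$$
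Their contribution to $E\,\ell(y,G)$ is
$$\sum_j\omega_j(1-F_j)=\sum_{l=A}^{N-1}rF_l\,\Omega_l=\sum_{s=1}^{B}r(1-r)^{-s}=Q_B(x)-1.$$

Using the value $i$ in place of $y(j+1)=j$ raises the probability of error by
$$F_j-P\{\max(V,j)=i\}\ \ge\ (1-r)F_j\,I\{i>j\}-r^2\sum_{l=j+1}^{N-1}F_{l-1}I\{i>l\}. \tag{9}$$
Indeed, for $i\le j$ the right side is zero and the left is nonnegative. For $i>j$ both sides equal $F_j-rF_{i-1}$.

Let $f$ be isotonic and put $\xi_l=I\{f(l+1)>l\}$. For $j<l$ we have $I\{f(j+1)>l\}\le\xi_l$. Take $i=f(j+1)$ in (9), multiply by $\omega_j$ and sum. By (8), the excess loss of $f$ over $y$ on these points is at least
$$\sum_{l\ge A}(1-r)F_l\,\omega_l\xi_l-\sum_{l>A}r^2F_{l-1}\Omega_{l-1}\xi_l=\xi_A=I\{f(A+1)>A\}.$$

Reversing both $T$ and the levels turns the points $t\le A$ into the same configuration, with $(A,1-x)$ in place of $(B,x)$. Weight them accordingly. They contribute $Q_A(1-x)-1$ to $E\,\ell(y,G)$, and on them $f$ has excess loss at least $I\{f(A)\le A\}$. Since $f(A)\le f(A+1)$, at least one of the two indicators equals 1. ∎

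PROOF OF THEOREM 1(b). The case $N=2$ is trivial. For $N\ge3$, the ratio in Lemma 4 is $(\rho_N-1)/(\rho_N-2)=c_N$.

To obtain unit weights, replace each $t$ by $\lceil Lw_t\rceil$ consecutive copies carrying the same $y(t)$ and $G(t)$. From an isotonic function on the longer chain, select in each block a value with least error probability. The selected values are isotonic. Hence the ratio is at least $c_N-o(1)$ as $L\to\infty$. Fix $L$ so that it exceeds $c$.

Given $G$, let $P_t$ be the mixture of the uniform distribution, with weight $1-\eta$, and the point mass at $G(t)$, with weight $\eta$. Then $M=G$. As $\eta\to0$, the joint law of $G$ and the data converges in total variation to a law under which they are independent. The least Bayes risk of an isotonic estimator therefore tends to $\min_fE\,\ell(f,G)$. The unrestricted Bayes risk is at most $E\,\ell(y,G)$. ∎

The same proofs settle a question about classification. If the conditional laws of an $N$-level response are stochastically ordered in a covariate with finitely many values, the best isotonic classifier has at most $c_N$ times the Bayes error. Lemma 4 attains this factor.

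## 3. The algorithm.

Let $T=\{1,\dots,k\}$ be linearly ordered. The left side of (1) involves only the marginal distribution functions $K_t$ of $y^*(t)$, with masses $q_t(j)$. Any choice with $K_1\ge\dots\ge K_k$ can be realized by taking quantiles at a common uniform variable.

Inequality (1) says that every isotonic path has nonpositive sum in the matrix with entries
$$b_{jt}=w_t\,[\,1-q_t(j)-c\,I\{j\ne y(t)\}\,].$$
The largest path sum obeys the additive form of the backward recursion of Sager and Thisted (1982, Section 3). Thus (1) holds if and only if there are numbers $v_t(j)$ with
$$v_{k+1}(j)=0,\qquad v_t(j)\ge b_{jt}+v_{t+1}(j),\qquad v_t(j)\ge v_t(j+1)\ \ (j<N),\qquad v_1(1)\le0. \tag{10}$$
To see this, note by backward induction that the least solution of the first three conditions is the largest sum over paths on $t,\dots,k$ which start at level $j$ or higher.

*Step 1.* Minimize $c\ge1$ over distribution functions $K_1\ge\dots\ge K_k$ and numbers $v_t(j)$ satisfying (10).

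*Step 2.* Draw $U$ uniformly from $(0,1)$, and let $y^*(t)$ be the $U$-quantile of $K_t$.

Step 1 is a linear program with $O(kN)$ variables and constraints. By Theorem 1 its value never exceeds $c_N$.

## 4. $T$ finite, $P_t$ on the integers.

The prior used for Theorem 1(b) makes the data nearly uninformative. Part (b) of the next theorem exhibits the factor $3/2$ when the data are nearly perfect. Part (c) concerns arbitrary sample sizes.

**THEOREM 2.** *Let the response be integer-valued. In* (b) *and* (c), *let $T=\{1,\dots,k\}$ be linearly ordered with unit weights.*

(a) *The price of isotonicity is $3/2$.*

(b) *Let $k$ be even, $n_t=1$ and $0<\varepsilon<1/2$. Over the models with $P_t\{M(t)\}\ge1-\varepsilon$ for all $t$, the minimax risk is $k\varepsilon$, and $m$ attains it. The minimax risk among isotonic estimators lies between $\frac32k\varepsilon(1-\varepsilon)$ and $\frac32k\varepsilon$.*

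(c) *Let $n_t=n$ for all $t$. For every isotonic estimator $\delta$,*
$$\inf_{\text{models}}\ \frac{k-R(\delta)}{k-R(m)}\le2\sqrt{n/k}.$$
*In particular, if $k>4n$, no isotonic estimator is as good as the sample modes in every model.*

PROOF. (a) The lower bound follows from (b) as $\varepsilon\to0$. For the upper bound, restrict $f$ to isotonic functions with values in $y(T)$. Only finitely many types of $g$ can then be distinguished, and the minimax theorem applies as before.

Given a random isotonic $G$, take an independent $U$ uniform on $[\frac14,\frac34]$. Let $f(t)$ be the $U$-quantile of $G(t)$, rounded into $y(T)$ by a fixed nondecreasing map which is the identity on $y(T)$. Put $p=P\{G(t)=y(t)\}$. A subinterval of $[0,1]$ of length $p$ contains $U$ with probability at least $\min(1,2p-\frac12)$. Hence
$$P\{f(t)=G(t)\}\ge p\min(1,2p-\tfrac12)\ge1-\tfrac32(1-p),$$
where the last inequality uses $(2p-1)^2\ge0$. Multiplying by $w_t$ and summing gives the required reply to $G$.

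(b) Clearly $R(m)\le k\varepsilon$, and the upper bound in (a) gives $\frac32k\varepsilon$.

For the unrestricted lower bound, let the $M(t)$ be independent and uniform on successive blocks of $L$ positive integers. Let the observation at $t$ be $0$ with probability $\varepsilon$ and $M(t)$ otherwise. Every estimator then has Bayes risk at least $k\varepsilon(1-1/L)$.

For the isotonic lower bound it suffices to treat $k=2$, since independent copies of the prior may be placed on successive ranges. Let $V$ and $W$ be independent and uniform on $\{1,\dots,L^2\}$ and $\{1,\dots,L\}$. Set $M=(V,V+W)$. Let $P_1$ and $P_2$ put mass $1-\varepsilon$ at their modes, and mass $\varepsilon$ at $V+W+1$ and $V-1$ respectively.

For $L<x<L^2$, the data $(x+1,x)$ arise in each of the following $2L$ ways, where $1\le d\le L$:

- $M=(x-d,x)$, and only the first observation misses its mode;
- $M=(x+1,x+1+d)$, and only the second observation misses its mode.

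Each has probability $\varepsilon(1-\varepsilon)L^{-3}$. An isotonic $f$ cannot have both $f(1)=x+1$ and $f(2)=x$. It therefore matches at most $L+2$ of the $4L$ coordinates listed. The Bayes risk is at least
$$(L^2-L-1)(3L-2)\,\varepsilon(1-\varepsilon)L^{-3},$$
which tends to $3\varepsilon(1-\varepsilon)$.

(c) Let $V$ be as above, and let the $W_t$ be independent of it and of each other, with $W_t$ uniform on $\{(t-1)L+1,\dots,tL\}$. Put $M(t)=V+W_t$. With probability $q$, an observation at $t$ is a *signal* and equals $M(t)$. Otherwise it is uniform on $\{1,\dots,L^2\}$. We let $L\to\infty$ with $q$ fixed, and count correctly estimated modes, averaging over the prior.

Considering samples with exactly one signal shows that the expected count for $m$ is at least $kq(1-q)^{n-1}-o(1)$.

For $\delta$, the event of no signal contributes $o(1)$. The event of two or more signals contributes at most $k(knq)^2$. Suppose the only signal is $X_{ti}$, so that $M(s)=X_{ti}-W_t+W_s$. The conditional law of the data and the $W_s$ is within total variation distance $k/L$ of the law $P_0$ under which the observations are i.i.d. uniform and independent of the $W_s$. Under $P_0$, a correct value at $s\ne t$ has probability at most $1/L$. So the expected count for $\delta$ is at most
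$$q\sum_{t,i}P_0\{\delta(t)=X_{ti}\}+k(knq)^2+o(1).$$

Apart from ties, which have vanishing probability, the observations on the graph of $\delta$ form an increasing subsequence of a uniform permutation of $kn$ objects. The longest such subsequence has expected length at most $2\sqrt{kn}$ (Pilpel, 1990). The infimum in (c) is at most the ratio of the two prior averages. Let $L\to\infty$ and then $q\to0$. ∎

## 5. $T$ finite, $P_t$ continuous.

Exact agreement cannot be expected in estimating the mode of a density. The counterpart of zero-one loss associated with the fixed-width interval of Chernoff (1964) is
$$\ell_h(f,g)=\sum_tw_t\,I\{|f(t)-g(t)|>h\},$$
for real-valued $f$ and $g$. Under this loss the factor $3/2$ is no longer attainable.

**THEOREM 3.** *For each $h>0$, the price of isotonicity under $\ell_h$ is $2$. More precisely:*

(a) *If $\tilde y$ minimizes $\sum w_t|y(t)-f(t)|$ over isotonic $f$, then $\ell_h(\tilde y,g)\le2\ell_h(y,g)$ for all isotonic $g$ and all $h$.*

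(b) *For each $c<2$ there are a finite partially ordered $T$, weights, a function $y$ and a random isotonic $G$ with finitely many values, such that $E\,\ell_h(f,G)>c\,E\,\ell_h(y,G)$ for every isotonic $f$.*

PROOF OF (a). We use the usual optimality condition for isotonic medians. For a value $v$ of $\tilde y$, let $S=\{t;\ \tilde y(t)=v>g(t)+h\}$. Lowering $\tilde y$ slightly on $S$ preserves isotonicity. By optimality, points with $y(t)\ge v$ carry at least half the weight of $S$, and at these points $y(t)>g(t)+h$. Sum over $v$, and treat $\{\tilde y<g-h\}$ symmetrically. ∎

For (b) we take $T$ to be a family of distributions under stochastic order. Ramsey's theorem yields a subfamily on which a given rule is insensitive to the positions of the atoms. There the order restrictions can be added up.

PROOF OF (b). Suppose the assertion fails for some $c$. Let $T$ be any finite family of finitely supported distributions, ordered stochastically, and write $\mu_p(z)=p\{x;\ |x-z|>h\}$. Quantiles at a common uniform variable give an isotonic $G$ with $G(p)$ distributed as $p$. So, for any $y$ and all weights, some isotonic $f$ satisfies
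$$\sum_p w_p\,\mu_p(f(p))\le c\sum_p w_p\,\mu_p(y(p)).$$
Only finitely many vectors $(\mu_p(f(p)))_{p\in T}$ occur. The minimax theorem therefore gives a random isotonic $Z$ with
$$E\,\mu_p(Z(p))\le c\,\mu_p(y(p))\quad\text{for each }p\in T. \tag{11}$$

*The distributions.* Let $a$ and $b$ be step functions with values in $[0,\frac14]$ and finitely many jumps, all in $(0,h)$. Let $a$ be nondecreasing and left-continuous, and let $b$ be nonincreasing and right-continuous. Form a distribution $p(a,b)$ with

- mass $a(-\infty)$ at $-3h$ and mass $b(\infty)$ at $3h$;
- mass at $s-h$ equal to the jump of $a$ at $s$, for each $s$;
- mass at $s+h$ equal to the drop of $b$ at $s$, for each $s$;
- the remaining mass, at least $\frac12$, at $0$.

Then $\mu_p(z)\ge a(z)+b(z)$ for all $z$, with equality on $[0,h]$. For $|z|>h$ the inequality holds because the atom at $0$ is missed. Also, if $a\ge a'$ and $b\le b'$, then $p(a,b)$ is stochastically smaller than $p(a',b')$.

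Fix $\gamma>1$, $0<\eta<\frac12$, positive integers $J<L$, and a large finite set $S\subset(0,h)$. For $1\le i\le L$, let $\lambda_i=\gamma^{\,i-L-J}/4$. Define $d_j>0$ for $|j|\le J$ by $\sum_{l=j}^{J}d_l=\gamma^{-j}$.

The family $T$ has two kinds of members. For each $i$ and each choice of $x_{-J}<\dots<x_J$ in $S$, include $p=p(a,b)$, where
$$a(z)=\begin{cases}\lambda_i,&z\le x_J,\\ \frac14,&z>x_J,\end{cases}\qquad b(z)=\lambda_i\sum_jd_jI\{z<x_j\},\qquad y(p)=x_J.$$
For each $i$ and each choice of $x'_{-J}>\dots>x'_J$ in $S$, include $p'=p(a',b')$, where
$$b'(z)=\begin{cases}\lambda_i,&z\ge x'_J,\\ \frac14,&z<x'_J,\end{cases}\qquad a'(z)=\lambda_i\sum_jd_jI\{z>x'_j\},\qquad y(p')=x'_J.$$
In both cases the right side of (11) is $c\lambda_i$. Since $a\ge\lambda_i$ and $b'\ge\lambda_i$,
$$\sum_jd_jP\{Z(p)<x_j\}\le c-1,\qquad\sum_jd_jP\{Z(p')>x'_j\}\le c-1. \tag{12}$$

*A homogeneous subfamily.* Each subset of $S$ of size $2J+1$ determines $2L$ members of $T$. Color the subset by the list of their probabilities in (12), rounded down to multiples of $\eta$. The number of colors does not depend on $S$. By Ramsey's (1930) theorem, if $S$ is large enough, it contains $4J+2$ points all of whose subsets of size $2J+1$ have the same color. Denote the common rounded probabilities by $u_{ij}$ and $u'_{ij}$. They still satisfy (12).

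*The order restrictions.* Suppose that $i$ and $i-j$ both lie in $\{1,\dots,L\}$. Label the $4J+2$ points so that
$$x_{-J}<\dots<x_{j-1}<x'_J<\dots<x'_{-j}<x_j<\dots<x_J<x'_{-j-1}<\dots<x'_{-J},$$
omitting empty groups. Take $p$ with scale $\lambda_i$ and $p'$ with scale $\lambda_{i-j}$. Then
$$a'(z)\le\lambda_{i-j}\gamma^{j}=a(z)\quad(z\le x_J),\qquad b(z)\le\lambda_i\gamma^{-j}=b'(z)\quad(z\ge x'_J).$$
Outside these ranges, $a$ and $b'$ respectively equal $\frac14$. Thus $a\ge a'$ and $b\le b'$, and so $Z(p)\le Z(p')$. As $x'_{-j}<x_j$, either $Z(p)<x_j$ or $Z(p')>x'_{-j}$. Consequently
$$u_{ij}+u'_{i-j,-j}\ge1-2\eta.$$

Writing bars for averages over $i$, we get $\bar u_j+\bar u'_{-j}\ge(1-J/L)(1-2\eta)$. For $1\le j\le J$, both $d_j$ and $d_{-j}$ are at least $\gamma^{-j}-\gamma^{-j-1}$. Hence (12) gives
$$2(c-1)\ge\sum_j\min(d_j,d_{-j})\,(\bar u_j+\bar u'_{-j})\ge2(1-J/L)(1-2\eta)(\gamma^{-1}-\gamma^{-J-1}).$$
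Letting $\eta\to0$, $L\to\infty$, $J\to\infty$ and $\gamma\to1$, in that order, shows that $c\ge2$. ∎

Part (b) transfers to Bayes risks as in Theorem 1(b). Take for $P_t$ a uniform density on a long interval, mixed with a small multiple of a triangular density centered at $G(t)$. The construction uses a nonlinear order. We have not determined the price under $\ell_h$ when only linear orders are admitted.

## 6. Examples.

Two examples show how far the error reduction property of Sager and Thisted is from extending to a loss which does not depend on the data. Throughout, $T=\{1,\dots,k\}$ is linearly ordered, the weights are 1, and $n_t=n$.

We follow their convention that $\hat M=m$ whenever $m$ is isotonic. Then $\hat M$ errs only when $m$ errs somewhere, so $R(\hat M)\le kR(m)$. This crude bound is sharp, and large samples do not help.

**PROPOSITION 2.** *For each $k$ and $\eta>0$ there is an $N$ such that, for every sufficiently large $n$, some model on $N$ levels (depending on $n$) satisfies*
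$$R(m)\le1+\eta,\qquad P\{\hat M(t)\ne M(t)\text{ for all }t\}\ge1-\eta.$$
*This holds whether or not zero frequencies are replaced by $\frac12$.*

PROOF. Let $P_1$ put mass $1/N+1/n$ on level 1 and divide the rest equally. For $t\ge2$, let $P_t$ put mass $\frac12+a/\sqrt n$ on level 1 and the rest on level $N$, where $a>0$. Then $M\equiv1$.

Write $n_{tj}$ for the frequency of level $j$ in sample $t$. By the central limit theorem, jointly in distribution,
$$\sqrt n\log\frac{n_{1j}}{n_{11}}\to\sqrt N\,(Z_j-Z_1),\qquad\sqrt n\log\frac{n_{t1}}{n_{tN}}\to4a+2Z'_t\quad(t\ge2),$$
where the $Z_j$ and $Z'_t$ are independent standard normal variables. Choose $a$ so large that $\limsup R(m)<1+\eta$. This choice does not depend on $N$.

An isotonic path which is correct anywhere must start at level 1. Its product is therefore at most $n_{11}\prod_{t\ge2}\max(n_{t1},n_{tN})$. The path $(m(1),N,\dots,N)$ has product $(\max_jn_{1j})\prod_{t\ge2}n_{tN}$. The lower limit of the probability that the second product is strictly larger is at least
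$$P\Big\{\sqrt N\,(\max_jZ_j-Z_1)>\sum_{t\ge2}(4a+2Z'_t)_+\Big\}.$$
This tends to 1 as $N\to\infty$. ∎

In these same models, Theorem 1 applied to $m$ gives an isotonic estimator with risk below $\frac32(1+\eta)$, however large $k$ is.

Finally, consider the population metric of Sager and Thisted,
$$D(g,M)=\frac1k\sum_t\log\frac{P_t\{M(t)\}}{P_t\{g(t)\}}.$$
Under this loss no choice of isotonic estimator helps.

**PROPOSITION 3.** *Let $k=N=2$. For every $n$ and every isotonic estimator $\delta$, the ratio $E\,D(\delta,M)/E\,D(m,M)$ is unbounded over models with all probabilities positive.*

PROOF. Let $0<\varepsilon<\frac14$. In the first model, $P_1\{1\}=\frac12+\varepsilon$ and $P_2\{1\}=1-\varepsilon$. In the second, $P_1\{2\}=1-\varepsilon$ and $P_2\{2\}=\frac12+\varepsilon$. In either model,
$$E\,D(m,M)\le\tfrac12\log\frac{1+2\varepsilon}{1-2\varepsilon}+\tfrac12\,n\varepsilon\log\frac1\varepsilon,$$
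which tends to 0 with $\varepsilon$.

Under both models, with probability at least $6^{-n}$, the first sample consists of 2's and the second of 1's. An isotonic estimate has $\delta(2)=2$ or $\delta(1)=1$, so on these data one of the two has probability at least $\frac12$. The former costs at least $\frac12\log\{(1-\varepsilon)/\varepsilon\}$ in the first model, and the latter costs as much in the second. The larger of the two risks therefore tends to infinity as $\varepsilon\to0$. ∎
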